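# Short Proofs for the Complexity of Demand-Aware Ride-Sharing Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit DART, the problem of routing a vehicle that carries one rider and may meet a second, so as to maximize expected revenue under deadlines. Lin, Deng, Sun and Chen classified it as NP-complete in the weak sense. We give short, self-contained proofs of both the hardness and the algorithm. Hardness follows directly from Subset Sum, whether demand is given as a list of nonzero probabilities or is time-invariant. For listed demand, one deterministic request suffices. We also prove membership in NP, which the original argument does not address, for listed demand and for routes that cannot repeat nodes. Finally, for routes that may repeat nodes, two monotonicity observations show that the original dynamic program is optimal. It uses $O(\Delta|\mathcal V|^2+|\mathcal V|^3)$ arithmetic operations, where $\mathcal V$ is the node set and $\Delta$ is the first rider's deadline.**

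## I. Introduction

Ride-sharing lets one vehicle collect two fares on one trip. A driver with a single rider on board may therefore prefer a busy route to a fast one, provided that the rider still arrives on time. Lin, Deng, Sun and Chen [1] modeled this choice as a two-stage stochastic problem called DART. Their main result is that DART is NP-complete [1, Theorem 1] and yet can be solved exactly in pseudo-polynomial time [1, Theorem 3].

The hardness proof in [1] starts from the restricted shortest path problem. It subdivides edges to move costs onto nodes, turns the costs into probabilities by exponentiation, and takes a logarithm to make the objective additive. The resulting probabilities are generally irrational, so a complete reduction would also need a rounding argument.

We observe that these steps can be avoided. A vehicle that never waits must be at the right place at the right time to meet a customer, and arriving at a prescribed time is already a Subset Sum problem. After recalling the model in Sec. II, we establish the following.

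▷ In Sec. III, we show that DART is NP-hard, both for listed demand and for the time-invariant demand used in the proof in [1]. The two reductions share one acyclic graph and use only explicit rational numbers.

▷ In the same section, we show that DART is in NP for listed demand on every graph, and in either format when the planned path cannot repeat nodes. We do not settle membership for time-invariant demand with repeated nodes, and neither does [1].

▷ In Sec. IV, we recover the algorithm of [1] with its full generality and running time. As in that algorithm, the planned path may repeat nodes. Valuing a late delivery at $-\infty$ reduces the second stage to one formula, which decides feasibility and optimality together.

## II. System Model

The model is that of [1], in shorter notation.

### A. Network Model

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. Crossing edge $(i,j)$ takes a positive integer number $\delta_{i,j}$ of slots. Let $F_{i,j}$ be the least travel time from $i$ to $j$, with $F_{i,j}=\infty$ if there is no path.

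### B. Ride-sharing Scenario

Rider-I boards at node $s$ at slot $0$ and travels to $d\ne s$. The vehicle does not wait, and it can take one more customer, Rider-II. A rider from $i$ to $j$ must be delivered within $\Delta_{i,j}$ slots of boarding. We write $\Delta=\Delta_{s,d}$ and assume $F_{s,d}\le\Delta$.

### C. Travel Demand Model

At most one request appears at node $i$ in slot $t$. With probability $p_{i,j}(t)$ there is one and its destination is $j$; this is $P_i(t)P_{i,j}(t)$ in [1]. Distinct pairs $(i,t)$ are independent, and no request appears at $(s,0)$.

All input numbers are rationals written in binary. No input format for the demand is fixed in [1]. A full table over all $\Delta$ slots would make the algorithm of Sec. IV polynomial in the input length, so hardness concerns compact formats. We treat two.

- *Listed demand:* the input lists the tuples $(i,j,t,p_{i,j}(t))$ with $t\le\Delta$ and $p_{i,j}(t)>0$. Every demand table can be written this way.
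- *Time-invariant demand:* the input gives one number $p_{i,j}$ for each pair of nodes. It applies at every slot, with the exception of $(s,0)$ above.

### D. Payment Model

Given fares $c_{i,j}$ and a discount rate $\beta\ge0$, a rider from $i$ to $j$ who travels for $\tau$ slots pays

$$
U_{i,j}(\tau)=\begin{cases}c_{i,j}-\beta(\tau-F_{i,j}),&\tau\le\Delta_{i,j},\\ -\infty,&\tau>\Delta_{i,j}.\end{cases}\tag{1}
$$

The second line is our way of recording the deadline constraint. Note that $U_{i,j}$ is nonincreasing. The upper bound on $\beta$ in [1], which keeps payments nonnegative, is not needed for the algorithm, and our hard instances have $\beta=0$.

## III. Problem Formulation

The driver follows a planned path until the first feasible request appears. The driver then accepts it and switches to a best route for the two riders.

### A. Stage 2

Suppose that a request from $i$ to $j$ is met at slot $t$. A *route* is a walk from $i$ that visits both $j$ and $d$. If it first reaches them after $\tau_j$ and $\tau_d$ slots, it earns

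$$U_{i,j}(\tau_j)+U_{s,d}(t+\tau_d).$$

Let $w_{i,j}(t)$ be the maximum over all routes, where an empty maximum is $-\infty$. The request is *feasible* if both deadlines can be met, that is, if $w_{i,j}(t)>-\infty$. Define

$$
r_i(t)=\sum_{j\text{ feasible}}p_{i,j}(t)\,w_{i,j}(t),\qquad q_i(t)=1-\sum_{j\text{ feasible}}p_{i,j}(t).\tag{2}
$$

Thus $q_i(t)\ge0$ is the probability of no pick-up at $(i,t)$. In the notation of [1], $r_i=\hat P_iw_i$ and $q_i=1-\hat P_i$.

### B. Stage 1

A *plan from $(i,t)$* is a walk $(v_0,\dots,v_m)$ that starts at $i$ at slot $t$ and ends at its first visit to $d$, no later than slot $\Delta$. Nodes may repeat unless we say otherwise (see Sec. V-B). If $v_k$ is visited at slot $t_k$, the expected revenue of the plan is

$$
R=\sum_{k=0}^{m-1}r_{v_k}(t_k)\prod_{l<k}q_{v_l}(t_l)\;+\;U_{s,d}(t_m)\prod_{l<m}q_{v_l}(t_l).\tag{3}
$$

Problem DART asks for a plan from $(s,0)$ that maximizes $R$; this is [1, (7)–(8)]. Its decision version asks whether some such plan has $R\ge K$, for a given $K$.

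***Theorem** 1:*

a) DART is NP-hard for listed demand and for time-invariant demand, even when $\mathcal G$ is acyclic, $\beta=0$ and all fares equal $1$.

b) DART is NP-complete for listed demand. It is also NP-complete in either format when $\mathcal G$ is required to be acyclic or plans are required to be simple paths.

*Proof:* A chain of optional detours makes each plan encode a subset of given integers. The details are in Appendix VIII-A. ∎

## IV. Optimal Demand-Aware Ride-Sharing Routing

### A. Solution to the Stage-2 Problem

The only real decision in Stage 2 is which rider to deliver first.

***Theorem** 2:* For all $i$, $j$ and $t$,

$$
\begin{aligned}
w_{i,j}(t)=\max\{\,&U_{i,j}(F_{i,j})+U_{s,d}(t+F_{i,j}+F_{j,d}),\\
&U_{i,j}(F_{i,d}+F_{d,j})+U_{s,d}(t+F_{i,d})\,\}.
\end{aligned}\tag{4}
$$

When finite, this value is attained by joining fastest paths in the order $i\to j\to d$ or $i\to d\to j$.

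*Proof:* Given in Appendix VIII-B. ∎

### B. Solution to the Stage-1 Problem

Set $f_i(t)=-\infty$ for $t>\Delta$. For $t\le\Delta$, set $f_d(t)=U_{s,d}(t)$ and

$$
f_i(t)=r_i(t)+q_i(t)\max_{j:(i,j)\in\mathcal E}f_j(t+\delta_{i,j})\qquad(i\ne d).\tag{5}
$$

The right side is read as $-\infty$ whenever the maximum is $-\infty$, even if $q_i(t)=0$. This is the recursion evaluated by [1, Algorithm 2], which we restate.

**Algorithm 1** Solving DART

1. Compute all $F_{i,j}$ and the corresponding fastest paths.
2. For $t=\Delta,\Delta-1,\dots,0$ and each node $i$, compute $f_i(t)$ using (4), (2) and (5). For $i\neq d$, store a maximizing edge.
3. Follow the stored edges from $(s,0)$ to $d$, and return this plan.

***Theorem** 3:* On every graph and for every demand, Algorithm 1 returns an optimal plan, repeated nodes being allowed. It uses $O(\Delta|\mathcal V|^2+|\mathcal V|^3)$ arithmetic operations, on numbers whose length is polynomial in $\Delta$ and the input length.

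*Proof:* Given in Appendix VIII-C. ∎

By Theorems 1 and 3, DART is weakly NP-hard in both formats. It is weakly NP-complete for listed demand on general graphs and for time-invariant demand on acyclic graphs.

## V. Discussions

### A. What Has Become Simpler?

The main saving is in the hardness proof. From [1] we keep the choice of $\beta=0$ and of requests that need no extra travel, which makes the revenue a constant plus the pick-up probability. We no longer need the restricted shortest path problem, the change of sign of its costs, their transfer from edges to nodes, or the exponentials and logarithms. For listed demand, no probability has to be calculated. For time-invariant demand, two terms of inclusion–exclusion suffice.

The saving on the algorithmic side is smaller. The two candidate routes and recursion (5) are due to [1], and backward induction is standard. Convention (1) merges the separate feasibility and optimality arguments of [1], and (4) replaces its branching Stage-2 algorithm. Definition (2) avoids conditioning on an event that may have probability zero.

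### B. Why May a Plan Repeat Nodes?

The recursion of [1] does not record visited nodes, so it optimizes over walks. Unless P = NP, Theorem 3 has no counterpart for simple paths.

To see this, take any directed graph in which $d$ is reachable from $s$. Use unit travel times, unit fares, $\beta=0$ and deadlines $|\mathcal V|$. At every slot, give each node other than $s$ and $d$ a request to $d$ with probability $1/2$. The instance has polynomial size in either format. A simple plan with $h$ inner nodes earns $2-2^{-h}$. An optimal one therefore reveals whether there is a Hamiltonian path from $s$ to $d$, which is an NP-complete question [3].

### C. What Is Not Settled?

With time-invariant demand on a graph with cycles, a plan can have exponentially many steps, and its revenue can have exponentially many digits. For this case we prove NP-hardness and the pseudo-polynomial bound, but not membership in NP. The proof of [1, Theorem 1] argues hardness only.

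## VI. Related Work

### A. Demand-Aware Ride-sharing

The closest work is [1]. In [2], the authors extend the setting to a fleet and derive its hardness from [1]. They also single out time-invariant demand as a case in which expanding over time slots enlarges the input exponentially. We know of no other proof of the hardness of DART.

### B. Paths with Length Constraints

Encoding a subset by a chain of two-way choices is a classical device. It underlies the hardness of constrained shortest paths [4], [5], and walks of an exact length are studied in [6]. In [7], the author gives a simple proof of weak NP-hardness for time-dependent networks in which leaving later can mean arriving earlier. Our one-request reduction uses the same idea of rewarding one exact arrival time, with the time dependence placed in the demand. Certifying a long walk by its edge multiplicities is also standard. Our contribution is the direct application of these devices to DART.

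## VII. Concluding Remarks

DART is NP-hard for listed or time-invariant demand because choosing detours can encode Subset Sum. Over walks, it is solvable in pseudo-polynomial time because a payment never increases with delay and the revenue of a plan never decreases with that of its tail. Whether the time-invariant problem on graphs with cycles lies in NP is a natural next question.

## VIII. Appendix

### A. Proof of Theorem 1

**a) Hardness.** Subset Sum is NP-complete [3]: given positive integers $a_1,\dots,a_n$ and $B$, decide whether $a(S)=\sum_{k\in S}a_k$ equals $B$ for some $S\subseteq\{1,\dots,n\}$. We may assume that every $a_k\le B$.

Take a path $s=x_0\to x_1\to\dots\to x_n\to d$ with unit travel times. For each $k$, add a detour

$$x_{k-1}\xrightarrow{\;a_k\;}y_k\xrightarrow{\;1\;}x_k.$$

Set $\beta=0$, all fares to $1$, and all deadlines to $n+B+1$. The path that takes the detours in $S$ reaches $x_n$ at slot $n+a(S)$, so it is a plan exactly when $a(S)\le B$.

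All requests below go to $d$. Any request met on a plan is then feasible, since completing the plan delivers both riders on time. Hence $R=1+\pi$, where $\pi$ is the probability of meeting a request.

*Listed demand.* Use the single entry $p_{x_n,d}(n+B)=1$. A plan has $R\ge2$ if and only if $a(S)=B$.

*Time-invariant demand.* Set $p_{y_k,d}=a_k/B^2$ for each $k$, and all other probabilities to $0$. Inclusion–exclusion and independence give

$$\frac{a(S)}{B^2}-\frac12\left(\frac{a(S)}{B^2}\right)^2\le\pi\le\frac{a(S)}{B^2}.$$

So $\pi\ge(B-\frac12)/B^2$ if $a(S)=B$, and $\pi\le(B-1)/B^2$ if $a(S)<B$. A plan has $R\ge1+(B-\frac12)/B^2$ if and only if $a(S)=B$.

Both instances are built in polynomial time. Their graph is acyclic, so they also prove hardness for simple paths.

**b) Membership in NP.** A plan without repeated nodes is its own certificate, because (2)–(4) give its revenue exactly in polynomial time. (The proof of (4) below does not use Theorem 1.)

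For listed demand and a general plan, call a slot *busy* if it occurs in the list. Mark step $k$ of the plan if $[t_k,t_{k+1})$ contains a busy slot. There are at most as many marked steps as list entries. The certificate gives, in order, the marked steps and the maximal runs of unmarked steps. Each run is described by its two ends and by the number of times it uses each edge, in binary. These numbers are at most $\Delta$, so the certificate has polynomial length.

By Euler's theorem, a nonempty multiset of edges can be ordered into a walk from $u$ to $v$ exactly when it forms a weakly connected graph containing $u$, and out-degree minus in-degree equals $\mathbf 1_u-\mathbf 1_v$. The verifier checks this for each run. It also checks that the pieces join up from $s$ to $d$, use no edge leaving $d$, and take at most $\Delta$ slots in total.

The multiplicities determine the interval $[t,t')$ occupied by each run, and the verifier checks that this interval contains no busy slot. However the run is ordered, each of its steps then has $r=0$ and $q=1$. Thus (3) can be evaluated from the marked steps and the arrival time alone, and compared with $K$. ∎

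### B. Proof of Theorem 2

A route with $\tau_j\le\tau_d$ has $\tau_j\ge F_{i,j}$ and $\tau_d\ge F_{i,j}+F_{j,d}$. Payments are nonincreasing, so it earns at most the first term of (4). The route made of fastest paths $i\to j\to d$ delivers the riders no later than these two bounds, so it earns at least that term. If this route does not exist, the term is $-\infty$. Exchanging the delivery order gives the second term in the same way. ∎

### C. Proof of Theorem 3

**a) Complexity.** The Floyd–Warshall algorithm finds all fastest paths in $O(|\mathcal V|^3)$ operations [8]. Tabulating the demand takes $O(\Delta|\mathcal V|^2)$. Each of the $(\Delta+1)|\mathcal V|$ pairs $(i,t)$ then needs $O(|\mathcal V|)$ operations in (4), (2) and (5), and the returned plan has at most $\Delta$ steps.

For the bit lengths, let $D$ be the product of all denominators in the input. Every $r_i(t)$, every $q_i(t)$ and every finite $f_d(t)$ has polynomial length and is an integer multiple of $1/D$. By induction in (5), every finite $f_i(t)$ is an integer multiple of $1/D^{\Delta-t+1}$. Since $0\le q_i(t)\le1$, each application of (5) raises the absolute value by at most $|r_i(t)|$. This gives the stated lengths.

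**b) Correctness.** We show by downward induction on $t$ that $f_i(t)$ is the best revenue of a plan from $(i,t)$, or $-\infty$ if there is none. This is immediate when $t>\Delta$ or $i=d$.

Otherwise, the plans from $(i,t)$ consist precisely of an edge $(i,j)$ followed by a plan from $(j,t+\delta_{i,j})$. If that tail has revenue $R'$, then (3) gives

$$R=r_i(t)+q_i(t)R'.$$

Because $q_i(t)\ge0$, a best tail gives a best plan, whose revenue is (5) by the induction hypothesis. If there is no tail, there is no plan and (5) gives $-\infty$.

A plan from $(s,0)$ exists because $F_{s,d}\le\Delta$. The stored edges therefore trace a plan of revenue $f_s(0)$, which is optimal. ∎
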